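\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\U}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\tf}{\tilde f}
\newcommand{\tth}{\tilde h}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\title{Joint CLT for dependent random sesquilinear forms with applications to spiked populations without independence}
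\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a joint central limit theorem for sesquilinear forms in the resolvent of a large Gram or kernel matrix, when the vectors are functions of the same sample as the matrix. The hypotheses are uniformly integrable fourth powers of the one-dimensional marginals and a bound on the length of the observations. No independence between coordinates, concentration of quadratic forms, or relation between dimension and sample size is assumed. The mean and covariance are explicit. The first application is the joint law of the separated spiked eigenvalues and their eigenvector projections for a population with arbitrary dependence. The second is a necessary and sufficient condition for the classical spiked eigenvalue law when signal and noise are only uncorrelated. That law can fail in two ways, through a larger variance and through a bias as large as the fluctuations. Both occur with a Gaussian signal.
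\end{abstract}

\section{Introduction}

This paper determines the joint limit law of random sesquilinear forms whose vectors and matrix are built from the same observations. In the basic case, $x_i=(\xi_i,\eta_i)\in\R^M\times\R^p$, $1\le i\le n$, are i.i.d., $M$ is fixed, $K=(\eta_i^T\eta_j/n)_{i,j\le n}$, and the forms are the entries of the $M\times M$ matrix
\begin{equation}\label{basic}
Q_z=\frac1n\sum_{i,j=1}^n\big[(z-K)^{-1}\big]_{ij}\,\xi_i\xi_j^T .
\end{equation}
They govern principal component analysis. The outlying eigenvalues of $S_n=n^{-1}\sum x_ix_i^T$ solve $\det(I-Q_z)=0$, and the first $M$ coordinates of their eigenvectors are determined by $Q_z$ and $\partial_zQ_z$.

If $\xi$ is independent of $\eta$, one can condition on $K$ and treat the matrix in \eqref{basic} as deterministic. Bai and Yao \cite{BY} proved the required CLT for one matrix and obtained the law of a group of spiked eigenvalues. Wang, Su and Yao \cite{WSY} treated several matrices at once. This gave the joint law of different groups, and of an eigenvalue and its eigenvector projection. They also showed that uncorrelated but dependent coordinates of $\xi$ can produce correlated sample eigenvalues.

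The principal components of a population are uncorrelated, but nothing makes the leading ones independent of the others, or the others independent among themselves. In fixed dimension this causes no difficulty, and the limit theory holds for every population with four moments \cite{Davis,DPR}. In high dimension, the explicit limit laws known to us require a special dependence structure; see Section \ref{s:app}.

Another line of work replaces independence by concentration of the quadratic forms $\eta^TB\eta$. It has produced the Mar\v cenko--Pastur law \cite{BZ}, first-order limits of spikes \cite{WWF}, and recently optimal anisotropic local laws \cite{FMPW,MM}. The local laws bound the error in resolvent forms by $n^{-1/2+\varepsilon}$ but do not give its distribution.

We obtain this distribution with neither assumption. The limit is Gaussian, but in general it is not centred, and its parameters are not determined by the covariance matrix and the law of $\xi$. The main idea is to regard a new column of $K$ as one more test vector. The forms that arise on deleting an observation are then of the same type as the form under study, and we get closed equations for the mean and the covariance. Concentration of quadratic forms is replaced by the elementary estimate \eqref{typ} below.

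Several tools are borrowed. Martingale decompositions of resolvent forms appear in \cite{BMP}. Our treatment of the deterministic equation follows the theory of Dyson equations \cite{HRS,AEK}. Excluding outliers through an analytic $1/n$ correction is the method of \cite{HT,Schultz}.

Section \ref{s:main} states and proves the main theorem. Section \ref{s:app} gives the applications, which are proved in Section \ref{s:proofs}. The Appendix treats the deterministic equation. Throughout, the data are real, and the spikes are bounded, fixed in number and separated from the bulk.

\section{Main result: central limit theorem for dependent forms}\label{s:main}

For each $n$, let $(\Omega,\PP)$ be an atomless probability space; this can always be arranged by adjoining a uniform variable. Let $x,x',x'',x_1,\dots,x_n$ be independent points with law $\PP$. Functions on $\Omega$ are regarded as random variables. Both $\ip fh=\E fh$ and $\Cov$ are bilinear, without conjugation. A family of random variables, indexed by $n$ and possibly by other parameters, is \emph{of class $\U_r$} if the $r$-th powers of their moduli are uniformly integrable.

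Let $\eta:\Omega\to\R^p$, $d:\Omega\to\R$, and let $A$ be a real symmetric $p\times p$ matrix. All of these, and $p$, may depend on $n$. Put
\[
K_{ij}=\frac1n\eta(x_i)^TA\eta(x_j)\quad(i\ne j),\qquad K_{ii}=d(x_i).
\]
The \emph{Gram case} is $A=I$, $d=|\eta|^2/n$. We assume:
\begin{itemize}
\item[(A1)] The family $\{b^T\eta:|b|\le1\}$ is of class $\U_4$.
\item[(A2)] For a constant $L$, we have $\|A\|\le L$, $|A\eta|^2\le Ln$ and $|d|\le L$.
\end{itemize}

Define $\kappa_x(x')=\eta(x)^TA\eta(x')/\sqrt n$ and the finite-rank operator $Tf=\eta^TA\,\E[\eta f]$ on $L^2(\Omega)$. By Lemma \ref{l:dyson}, for $\im z>0$ there is a unique bounded function $a_z$ with $\im a_z\ge\im z$ such that
\begin{equation}\label{dyson}
a_z(x)=z-d(x)-\ip{\kappa_x}{\Pi_z\kappa_x},\qquad \Pi_z=(a_z-T)^{-1}.
\end{equation}
Here $a_z$ acts by multiplication. Moreover $\Pi_z=\int(z-t)^{-1}\mu(dt)$ for a positive operator-valued measure $\mu$ with compact support $\cS=\cS_n\subset\R$. For $z,w\notin\cS$ put
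\begin{gather*}
g_z=1/a_z,\qquad f^z=f+T\Pi_zf,\qquad r_z(x,x')=\kappa_x^z(x'),\\
(\cL_{zw}f)(x)=\E\big[\Pi_z\kappa_x\cdot\Pi_w\kappa_x\cdot f\big].
\end{gather*}
Thus $\Pi_zf=g_zf^z$, and $r_z$ is the symmetric kernel of $n^{-1/2}(T+T\Pi_zT)$. The same lemma shows that $I-\cL_{zw}$ is invertible on $L^2$. Define
\begin{align*}
H_z(f,h)&=g_z\,(I-\cL_{zz})^{-1}(f^zh^z),\\
\Theta_{zw}(f,\tf;h,\tth)&=\E\big[\Pi_zf\cdot\Pi_w\tf\cdot\cL_{zw}(I-\cL_{zw})^{-1}(h^z\tth^w)\big].
\end{align*}
The mean and the covariance will be
\begin{align}
B_z(f,h)&=\E\big[(g_z\Pi_zf)(x)\;r_z(x,x')^3\;(g_z\Pi_zh)(x')\big],\label{B}\\
\Gamma_{zw}(f,h;\tf,\tth)&=\Cov\big(H_z(f,h),H_w(\tf,\tth)\big)+\Theta_{zw}(f,\tf;h,\tth)+\Theta_{zw}(f,\tth;h,\tf).\label{Gamma}
\end{align}
Finally, write $\vec f=n^{-1/2}(f(x_1),\dots,f(x_n))^T$ and
\[
Q_z(f,h)=\vec f^{\,T}(z-K)^{-1}\vec h,\qquad Z_z(f,h)=\sqrt n\,\big\{Q_z(f,h)-\ip f{\Pi_zh}\big\}.
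\]

\begin{theorem}\label{t:main}
Assume (A1) and (A2).
\begin{itemize}
\item[(a)] For every $\delta>0$, with probability tending to one all eigenvalues of $K$ lie within distance $\delta$ of $\cS$.
\item[(b)] Let $f_1,\dots,f_k$ be real functions of class $\U_4$. Let $D\subset\C$ be bounded, open and invariant under conjugation, with $\liminf\dist(D,\cS)>0$. Suppose that, for arguments among $f_1,\dots,f_k$, the limits of $B_z$ and $\Gamma_{zw}$ exist for $z,w\in D$. Then $\big(Z_z(f_i,f_j)\big)_{i,j\le k}$ converges weakly, in the topology of locally uniform convergence on $D$, to a holomorphic Gaussian process with mean $\lim B$ and covariance $\lim\Gamma$.
\end{itemize}
\end{theorem}

The functions $B$ and $\Gamma$ are holomorphic and uniformly bounded away from $\cS$, so the limits always exist along subsequences. We call variables \emph{asymptotically Gaussian} with given bounded means and covariances if they converge to the corresponding Gaussian law along every subsequence on which these parameters converge.

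\begin{remark}\label{r:trunc}
It is enough that (A2) hold on a subset of $\Omega$ of probability $1-o(1/n)$. One then applies the theorem to the conditional law, which changes the law of the sample by $o(1)$ in total variation. In the Gram case this weaker form of (A2) is necessary for $\|K\|$ to stay below a constant with probability tending to one, since $\|K\|\ge\max_iK_{ii}$.
\end{remark}

\begin{remark}
The three terms of \eqref{Gamma} correspond to the three terms of the covariance in \cite[Section 2]{WSY}, with scalar coefficients replaced by operators. The mean \eqref{B} has no counterpart there. It is analogous to the third-moment shift of the outliers of a deformed Wigner matrix \cite{RS,KY}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{t:main}]
In Steps 1--5, $z$ and $w$ are nonreal, and we often omit the subscript $z$. The notation $X\lesssim X'$ means $X\le C\{(1+|z|)/|\im z|\}^CX'$, with $C$ independent of $n$ and $z$. The symbols $O$, $o$ and $\U_r$ refer to fixed $z,w$.

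Test functions may be complex. They range over a family of class $\U_4$, which by (A1) and (A2) we may take to contain every $\kappa_x$. Any sequence chosen from such a family is of class $\U_4$, so $o(1)$ estimates proved for sequences hold uniformly over the family. By (A1), $|\E\eta f|\le C\|f\|_2$. Hence $T$ maps bounded subsets of $L^2$ to families of class $\U_4$.

We will repeatedly use the following fact. If $\Lambda$ is a linear functional with $|\Lambda(f)|\le C\|f\|_4$, then
\begin{equation}\label{typ}
\big(\E_x|\Lambda(\kappa_x)|^4\big)^{1/4}=O(n^{-1/2}).
\end{equation}
Indeed, the vector $b$ obtained by applying $\Lambda$ to the coordinates of $\eta$ is bounded by (A1), and $\Lambda(\kappa_x)=\eta(x)^TAb/\sqrt n$.

\medskip\noindent\emph{Step 1. Deleting an observation.}
Let $G=(z-K)^{-1}$, $Y=n^{-1/2}(A\eta(x_1),\dots,A\eta(x_n))$ and $V_f=YG\vec f$. Define
\begin{equation}\label{psi}
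\psi_f(x)=f(x)+\sqrt n\,Q(\kappa_x,f)=f(x)+\eta(x)^TV_f=f^z(x)+Z(\kappa_x,f).
\end{equation}
A superscript $(i)$ means that $x_i$ is deleted from the sample, the normalisation by $n$ being kept. Write $\psi_{f,i}=\psi_f^{(i)}(x_i)$. Off the diagonal, the $i$-th column of $K$ is $\vec\kappa_{x_i}$. The Schur complement formula therefore gives
\begin{gather}
G_{ii}^{-1}=z-d(x_i)-Q^{(i)}(\kappa_{x_i},\kappa_{x_i}),\qquad Q(f,h)=\frac1n\sum_if(x_i)G_{ii}\psi_{h,i},\label{schur}\\
Q(f,h)-Q^{(i)}(f,h)=\frac1nG_{ii}\psi_{f,i}\psi_{h,i}.\label{del}
\end{gather}

Put $N=1$ in the Gram case and $N=1+\|Y\|^2$ otherwise. Since $Y^TY=K$ in the Gram case, we always have
\[
\|YG\|+\|YGY^T\|\lesssim N,\qquad N^{(i)}\le N\le N^{(i)}+L.
\]
Until Step 6 we assume
\begin{equation}\label{N}
\sup_n\E N^8<\infty,
\end{equation}
which is trivial in the Gram case. By Jensen's inequality,
\[
N^4|\vec f|^4\le\frac1n\sum_i(N^{(i)}+L)^4|f(x_i)|^4.
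\]
Uniform integrability is preserved by independent products and by averages. So $|V_f|$ is of class $\U_4$, with $L^4$ norm $\lesssim\|f\|_4$. By (A1) applied conditionally on the sample, the same holds for $\psi_f(x)$. These bounds remain true after deleting observations, and in particular they hold for $\psi_{f,i}$. By \eqref{del}, deleting one observation changes $Z(f,h)$ by $\lesssim n^{-1/2}\|f\|_4\|h\|_4$ in $L^2$.

\medskip\noindent\emph{Step 2. An a priori bound.}
We show that
\begin{equation}\label{apriori}
\|Z(f,h)\|_2\lesssim\|f\|_4\|h\|_4,\qquad Z(f,h)\text{ is of class }\U_2.
\end{equation}
Let $\E_{\le i}$ be conditional expectation given $x_1,\dots,x_i$, and $\E_{<i}=\E_{\le i-1}$. By \eqref{del},
\begin{equation}\label{mart}
Z(f,h)-\E Z(f,h)=\frac1{\sqrt n}\sum_i(\E_{\le i}-\E_{<i})\big[G_{ii}\psi_{f,i}\psi_{h,i}\big].
\end{equation}
This gives the $L^2$ bound for the centred form. The bracket is of class $\U_2$, so it is the sum of a bounded variable and a variable that is uniformly small in $L^2$. The first part contributes a martingale bounded in $L^4$, by Azuma's inequality. Hence \eqref{mart} is of class $\U_2$.

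To bound the mean, let $\im z>0$ and put
\[
\hat a(x)=z-d(x)-\E Q^{(1)}(\kappa_x,\kappa_x),\qquad\hat\Pi=(\hat a-T)^{-1}.
\]
Then $\im\hat a\ge\im z$. The variance bound and \eqref{schur} give $\|G_{11}-1/\hat a(x_1)\|_2\lesssim n^{-1/2}$. Note that $\E_x[f(x)\sqrt n\,\kappa_x]=Tf$. So, up to errors $\lesssim n^{-1/2}\|f\|_4\|h\|_4$,
\[
\E Q(f,h)\approx\E\big[(f/\hat a)(x_1)\psi_{h,1}\big]\approx\ip{f/\hat a}h+\E Q\big(T(f/\hat a),h\big).
\]
Replacing $f$ by $f+T\hat\Pi f=\hat a\hat\Pi f$, we obtain $\E Q(f,h)\approx\ip f{\hat\Pi h}$. With $f=h=\kappa_x$, this says that $\hat a$ solves \eqref{dyson} up to an error $\lesssim n^{-1/2}$, uniformly in $x$. If the error is at most $\im z$, Lemma \ref{l:dyson}(i) gives $\|\hat\Pi-\Pi\|\lesssim n^{-1/2}$. Otherwise $\sqrt n\lesssim1$ and the same bound is trivial. This proves \eqref{apriori}.

Comparing \eqref{schur} with \eqref{dyson}, we also get
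\begin{equation}\label{Gii}
G_{ii}-g(x_i)=n^{-1/2}g(x_i)G_{ii}e_i,\qquad e_i=Z^{(i)}(\kappa_{x_i},\kappa_{x_i}),
\end{equation}
where $e_i$ is of class $\U_2$. Thus $G_{ii}-g(x_i)$ is bounded and tends to zero in probability.

\medskip\noindent\emph{Step 3. Asymptotic normality.}
We show that finitely many forms are jointly asymptotically Gaussian with their own means and covariances. The conjugate of $Z_z(f,h)$ is $Z_{\bar z}(\bar f,\bar h)$, so bilinear covariances suffice.

In \eqref{mart} we may replace $G_{ii}$ by $g(x_i)$, at a cost $o(1)$ in $L^2$. Let $D_i$ denote the resulting martingale differences, and $\tilde D_i$ those of a second form $Z_w(\tf,\tth)$. They are of class $\U_2$, which gives Lindeberg's condition. By the martingale CLT \cite[Corollary 3.1]{HH}, it is enough to prove that
\begin{equation}\label{condvar}
\max_i\big\|\E_{<i}[D_i\tilde D_i]-\E[D_i\tilde D_i]\big\|_1\to0.
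\end{equation}
We have $\E_{<i}[D_i\tilde D_i]=\E_{<i}\Phi(V)$, where for $v\in(\C^p)^4$
\[
\Phi(v)=\Cov\big(g_z(f+\eta^Tv_1)(h+\eta^Tv_2),\ g_w(\tf+\eta^Tv_3)(\tth+\eta^Tv_4)\big),
\]
and $V=(V_f^{(i)},V_h^{(i)},V_{\tf}^{(i)},V_{\tth}^{(i)})$. The last two vectors are computed at $w$, with $x_{i+1},\dots,x_n$ replaced by independent copies. By (A1), $\Phi$ and its first two derivatives have norm at most $C(1+|v|)^4$, uniformly in $n$. Since $|V|$ is of class $\U_4$, multiplying $\Phi$ by a smooth radial cutoff changes $\Phi(V)$ arbitrarily little in $L^1$. So we may assume that the first two real derivatives of $\Phi$ are bounded, and it suffices to show that $\Phi(V)$ concentrates in $L^2$.

The vector $V$ depends on at most $2n$ independent points. Let $V^{[j]}$ be obtained by deleting one of them, say $x_j$. Since $b^TV_f=Q(b^TA\eta,f)$, formula \eqref{del} gives
\[
V_f-V_f^{(j)}=\frac1nG_{jj}\psi_{f,j}\,\mathcal M^{(j)}\eta(x_j),\qquad\mathcal M=A+YGY^T,
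\]
and likewise for each component of $V$. There are two consequences. First, if $b$ is bounded and independent of $x_j$, then $\|b^T(V_f-V_f^{(j)})\|_2=O(1/n)$, by (A1) and $\|\mathcal M\|\lesssim N$. Second, $\mathcal M\eta(x)/\sqrt n=A\eta(x)/\sqrt n+V_{\kappa_x}$ has length of class $\U_4$, so $\zeta_j=\sqrt n\,|V-V^{[j]}|$ is of class $\U_2$.

Expand $\Phi$ at $V^{[j]}$. The linear term is $O(1/n)$ in $L^2$, and the remainder is at most $C\min(\zeta_j/\sqrt n,\zeta_j^2/n)$. Therefore
\[
\E|\Phi(V)-\Phi(V^{[j]})|^2\le\frac C{n^2}+\frac Cn\E\big[\zeta_j^2\min(1,\zeta_j^2/n)\big]=o(1/n),
\]
uniformly in $i,j$. The Efron--Stein inequality now gives \eqref{condvar}.

Together with \eqref{apriori}, this has the following consequence. For a fixed continuous function of at most quadratic growth of finitely many forms, the expectation differs by $o(1)$ from its value for a Gaussian vector with the same means and covariances. This holds uniformly in the test functions.

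\medskip\noindent\emph{Step 4. Identification of the mean and covariance.}
Put
\begin{gather*}
\beta(f,h)=\E Z_z(f,h),\qquad\gamma_{zw}(f,h;\tf,\tth)=\Cov\big(Z_z(f,h),Z_w(\tf,\tth)\big),\\
c_{zw}(h,\tth)(x)=\gamma_{zw}(\kappa_x,h;\kappa_x,\tth).
\end{gather*}
By \eqref{apriori}, these are bounded multilinear forms on $L^4$, uniformly in $x$. So \eqref{typ} applies to each of their arguments.

\smallskip\noindent\emph{Two approximate equations.}
Let $\E_i$ denote integration in $x_i$ alone. From \eqref{schur}, \eqref{Gii} and \eqref{psi},
\begin{equation}\label{exact}
\begin{aligned}
Q(f^z,h)&=\frac1n\sum_i\Pi f(x_i)\big(1+n^{-1/2}G_{ii}e_i\big)\psi_{h,i},\\
\E_i[\Pi f(x_i)\psi_{h,i}]&=\ip f{\Pi h}+Q^{(i)}(T\Pi f,h).
\end{aligned}
\end{equation}
Set $X_i=(1-\E_i)[\Pi f(x_i)\psi_{h,i}]$ and $X=n^{-1/2}\sum X_i$. Since $f^z-T\Pi f=f$, we obtain
\begin{equation}\label{dec}
Z(f,h)=X+\frac1n\sum_i\Pi f(x_i)G_{ii}e_i\psi_{h,i}+O_{L^2}(n^{-1/2}).
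\end{equation}
The variable $X$ is centred and bounded in $L^2$. Indeed, for $i\ne j$,
\[
\E X_i\bar X_j=\E(X_i-X_i^{(j)})(\bar X_j-\bar X_j^{(i)})=O(1/n),
\]
because, given $x_i$, deleting $x_j$ changes $Z^{(i)}(\kappa_{x_i},h)$ by $O(n^{-1/2})$ in $L^2$. Hence
\[
\mathcal E=Z(f,h)-X-\E_x\big[\Pi f(x)\,\Pi h(x)\,Z(\kappa_x,\kappa_x)\big]
\]
is bounded in $L^2$. Let $\tilde Z=Z_w(\tf,\tth)$ and let $\chi$ be bounded and Lipschitz. We claim that
\begin{equation}\label{chi}
\E[\mathcal E\chi(\tilde Z)]=\E_x\big[(g\Pi f)(x)\,\gamma_{zz}(\kappa_x,\kappa_x;\kappa_x,h)\big]\,\E\chi(\tilde Z)+o(1).
\end{equation}

To see this, multiply \eqref{dec} by $\chi(\tilde Z)$ and take expectations. By exchangeability, the average over $i$ may be replaced by its first term, which is of class $\U_1$. We may then replace $G_{11}$ by $g(x_1)$ and $\tilde Z$ by $\tilde Z^{(1)}$. Write $\psi_{h,1}=h^z(x_1)+Z^{(1)}(\kappa_{x_1},h)$. Up to $o(1)$, the first summand cancels the last term of $\mathcal E$. For the second, condition on $x_1=x$ and apply Step 3 to the triple $\big(Z(\kappa_x,\kappa_x),Z(\kappa_x,h),\tilde Z\big)$. By \eqref{typ}, the mean of the middle variable, and its covariances with $\tilde Z$ and with the conjugate of $\tilde Z$, tend to zero in probability as functions of $x$. For a Gaussian triple with $N_2$ centred and independent of $N_3$, one has $\E[N_1N_2\chi(N_3)]=\Cov(N_1,N_2)\E\chi(N_3)$. The conditional expectations are bounded uniformly in $x$, so \eqref{chi} follows.

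Taking $\chi=1$ gives the first equation:
\begin{equation}\label{meaneq}
\beta(f,h)=\E_x\big[(\Pi f\,\Pi h)(x)\beta(\kappa_x,\kappa_x)\big]+\E_x\big[(g\Pi f)(x)\gamma_{zz}(\kappa_x,\kappa_x;\kappa_x,h)\big]+o(1).
\end{equation}
Also $\Cov(\mathcal E,\chi(\tilde Z))=o(1)$ for each $\chi$. As $\tilde Z$ is of class $\U_2$, it follows that $\Cov(\mathcal E,\tilde Z)=o(1)$.

It remains to compute $\E X\tilde Z$. Since $\E_1X_1=0$, formula \eqref{del} gives
\[
\E X\tilde Z=\sqrt n\,\E[X_1(\tilde Z-\tilde Z^{(1)})]=\E\big[X_1\,g_w(x_1)\,\psi_{\tf,1}\psi_{\tth,1}\big]+o(1),
\]
with the last two factors computed at $w$. By \eqref{exact},
\[
X_1=\Pi f(x_1)\psi_{h,1}-\ip{\Pi f}{h^z}+O_{L^2}(n^{-1/2}).
\]
Expand the three $\psi$'s by the last expression in \eqref{psi}. Each factor $Z^{(1)}(\kappa_{x_1},\cdot)$ that appears is of class $\U_4$ by Step 1, and its conditional mean given $x_1$ is $O(n^{-1/2})$ in $L^4$ by \eqref{typ}. So the terms with one such factor are $o(1)$, and a pair of factors may be replaced by the corresponding function $c$. The term with three factors is $o(1)$ as well: replace each factor by an odd bounded continuous truncation, condition on $x_1$, and use Step 3 and the symmetry of centred Gaussian laws. With $\hat H=g_w\{\tf^w\tth^w+c_{ww}(\tf,\tth)\}$, we arrive at the second equation:
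\begin{equation}\label{coveq}
\begin{aligned}
\gamma_{zw}(f,h;\tf,\tth)={}&\E_x\big[(\Pi_zf\,\Pi_zh)(x)\,\gamma_{zw}(\kappa_x,\kappa_x;\tf,\tth)\big]+\Cov(g_zf^zh^z,\hat H)\\
&+\E\big[\Pi_zf\,\Pi_w\tf\;c_{zw}(h,\tth)\big]+\E\big[\Pi_zf\,\Pi_w\tth\;c_{zw}(h,\tf)\big]+o(1).
\end{aligned}
\end{equation}

\smallskip\noindent\emph{The covariance.}
First take $f=\tf=\kappa_{x'}$ in \eqref{coveq}. By \eqref{typ}, each of
\[
\gamma_{zw}(\kappa_x,\kappa_x;\kappa_{x'},\tth),\quad c_{ww}(\kappa_{x'},\tth)(x),\quad c_{zw}(h,\kappa_{x'})(x),\quad\ip{\Pi_z\kappa_{x'}}{h^z}
\]
is $O(n^{-1/2})$ in $L^2$ as a function of $(x,x')$. What remains is
\[
c_{zw}(h,\tth)=\cL_{zw}\big(h^z\tth^w+c_{zw}(h,\tth)\big)+o_{L^2}(1).
\]
Inverting $I-\cL_{zw}$, we see that the last two terms of \eqref{coveq} are the two $\Theta$ terms of \eqref{Gamma}, up to $o(1)$. We also see that $\hat H=H_w(\tf,\tth)+o_{L^2}(1)$.

Next take $f=h=\kappa_{x'}$. The last two terms of \eqref{coveq} are negligible by \eqref{typ}. With $u(x)=\gamma_{zw}(\kappa_x,\kappa_x;\tf,\tth)$ and $H^\circ=H_w(\tf,\tth)-\E H_w(\tf,\tth)$, we get $u=\cL_{zz}(u+a_zH^\circ)+o_{L^2}(1)$, that is,
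\[
u+a_zH^\circ=(I-\cL_{zz})^{-1}(a_zH^\circ)+o_{L^2}(1).
\]
For general $f,h$, the first two terms of \eqref{coveq} add up to $\E[g_z^2f^zh^z(u+a_zH^\circ)]+o(1)$. Since $r_z$ is symmetric, $\cL_{zz}$ is symmetric for the bilinear form $\E[g_z^2fh]$. This sum is therefore $\E[H_z(f,h)H^\circ]+o(1)$. Thus $\gamma=\Gamma+o(1)$.

\smallskip\noindent\emph{The mean.}
We evaluate $\Gamma_{zz}(\kappa_x,\kappa_x;\kappa_x,h)$, writing $\cL=\cL_{zz}$. By \eqref{typ}, $\E_x\|\cL(\kappa_x^zh^z)\|_2^2=O(1/n)$. So the two $\Theta$ terms, which are equal by symmetry, are negligible in $L^2(x)$. For the same reason $H_z(\kappa_x,h)$ may be replaced by $g\kappa_x^zh^z$, whose mean is negligible by \eqref{typ}. Next,
\[
H_z(\kappa_x,\kappa_x)=g\,\{r(x,\cdot)^2+\cL\rho_x\},\qquad\rho_x=(I-\cL)^{-1}\big(r(x,\cdot)^2\big),\qquad\|\rho_x\|_2\le C.
\]
Hence the second term of \eqref{meaneq} equals $B_z(f,h)+o(1)$ plus
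\[
\E\Big[g(x'')^2\,\big\{(g\Pi f)(x)\rho_x(x'')\big\}\,r(x,x')\,\big\{(g\Pi h)(x')r(x',x'')^2\big\}\Big].
\]
Both braces are bounded in $L^2$, and $r$ is the kernel of an operator of norm $O(n^{-1/2})$. Integrating first in $(x,x')$ shows that this extra term is $O(n^{-1/2})$.

For each $x$, the functional $h\mapsto\E[r(x,\cdot)^3g\Pi h]$ is bounded on $L^4$. So $B_z(\kappa_{x''},\kappa_{x''})\to0$ in $L^2(x'')$ by \eqref{typ}. Taking $f=h=\kappa_{x''}$ in \eqref{meaneq} and inverting $I-\cL$ gives $\beta(\kappa_x,\kappa_x)\to0$ in $L^2(x)$. Returning to \eqref{meaneq}, we conclude that $\beta=B+o(1)$.

\medskip\noindent\emph{Step 5. Proof of (a).}
Let $\tau(z)=\E\tr G-n\E g$. By \eqref{Gii}, $\tau=\sqrt n\,\E[g(x_1)G_{11}e_1]$. Taking expectations in \eqref{exact} and using \eqref{del} gives the exact identity
\[
\sqrt n\,\E Z^{(1)}(f,h)=\sqrt n\,\E\big[\Pi f(x_1)G_{11}e_1\psi_{h,1}\big]-\E\big[G_{11}\psi_{f^z,1}\psi_{h,1}\big].
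\]
Put $f=h=\kappa_x$, multiply by $\omega(x)$, where $\omega=g^2a'$ and $a'=\partial_za_z$, and integrate in $x$. The left side becomes $\sqrt n\,\E[\omega(x_1)e_1]$. On the right,
\[
\Pi\kappa_x(x_1)=g(x_1)r(x,x_1),\qquad\psi_{\kappa_x,1}=r(x,x_1)+Z^{(1)}(\kappa_{x_1},\kappa_x).
\]
Differentiating \eqref{dyson} gives $\cL_{zz}a'=a'-1$. Therefore, with $F_{x_1}=T(\omega\,r(\cdot,x_1))$,
\[
\E_x\big[\omega(x)r(x,x_1)\psi_{\kappa_x,1}\big]=a'(x_1)-1+n^{-1/2}Z^{(1)}(\kappa_{x_1},F_{x_1}).
\]
The term $-1$ produces $-\tau$. The term $a'(x_1)$, minus the left side, equals $\E[\omega(x_1)G_{11}e_1^2]$ by \eqref{Gii}. We obtain
\begin{equation}\label{tau}
\tau=\E\big[\omega(x_1)G_{11}e_1^2\big]+\E\big[g(x_1)G_{11}e_1Z^{(1)}(\kappa_{x_1},F_{x_1})\big]-\E\big[\omega(x)G_{11}\psi_{\kappa_x^z,1}\psi_{\kappa_x,1}\big].
\end{equation}
The functions $F_{x_1}$ and $\kappa_x^z$ form families of class $\U_4$, with $L^4$ norms $\lesssim1$. So $|\tau|\lesssim1$ by Steps 1 and 2.

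Define $\ell(z)$ from the right side of \eqref{tau} as follows. Replace $G_{11}$ by $g(x_1)$, expand the $\psi$'s by \eqref{psi}, and replace the conditional means and covariances of the forms $Z^{(1)}$, given $(x,x_1)$, by $B$ and $\Gamma$. By uniform integrability and Step 4, $\tau(z)-\ell(z)\to0$ for each nonreal $z$. By Lemma \ref{l:dyson}, $\ell$ is holomorphic on $\C\setminus\cS$. Each of its terms is linear in $\omega$, so $|\ell(z)|\le C_\delta(1+|z|)^{-2}$ when $\dist(z,\cS)\ge\delta$.

Choose a smooth $\chi:\R\to[0,1]$ equal to $1$ within distance $\delta/2$ of $\cS$ and to $0$ beyond distance $\delta$, with derivatives bounded uniformly in $n$. Let $\tilde\chi$ be its standard almost analytic extension of large order $q$. It has uniformly bounded support, equals $1$ on a complex neighbourhood of $\cS$ of fixed width, and satisfies $|\bar\partial\tilde\chi|\le C|\im z|^q$. By the Cauchy--Pompeiu formula and dominated convergence,
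\[
\E\tr\chi(K)=-\frac1\pi\int_\C\bar\partial\tilde\chi(z)\,\{n\E g_z+\ell(z)\}\,d^2z+o(1).
\]
If $F$ is holomorphic off $\cS$ and vanishes at infinity, Stokes' formula applied to $(\tilde\chi-1)F$ gives $-\pi^{-1}\int\bar\partial\tilde\chi\,F=\lim_{z\to\infty}zF(z)$. Hence $\E\tr\chi(K)=n+o(1)$. The expected number of eigenvalues beyond distance $\delta$ of $\cS$ is at most $n-\E\tr\chi(K)$, which proves (a).

\medskip\noindent\emph{Step 6. Proof of (b), and removal of \eqref{N}.}
By (a), the forms are holomorphic on $D$ with probability tending to one. Set them equal to zero on the exceptional event. Take a closed disc in $D$ with real centre, whose boundary meets $\R$ at $t_1,t_2$. On this boundary $|(z-t_1)(z-t_2)|\le C|\im z|$. Cauchy's formula for $\{(z-t_1)(z-t_2)\}^qZ_z$, with $q$ large, and \eqref{apriori} then bound $\E\sup|Z_z|$ on every smaller concentric disc. For discs that avoid $\R$ the factor is not needed. The process is therefore tight by Montel's theorem. Steps 3 and 4 identify every limit at nonreal points, and hence everywhere by continuity.

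The theorem is now proved whenever \eqref{N} holds, and in particular in the Gram case. In general, $Y^TY$ is the Gram matrix of the vectors $A\eta$, which satisfy (A1) and (A2). By (a) and Lemma \ref{l:dyson}(ii), there is a constant $C$ with $\PP(\|YY^T\|>C)\le1/2$ for large $n$. The matrix $YY^T$ is a sum of $n$ i.i.d.\ positive semidefinite matrices of norm at most $L$. Cut the sum into consecutive blocks, closing each block when its norm first exceeds $C$. Each block has norm at most $C+L$, and is closed with conditional probability at most $1/2$. So $\PP(\|YY^T\|>j(C+L))\le2^{-j}$ for all $j\ge1$, which gives \eqref{N}.
\end{proof}

\section{Two applications to spiked populations}\label{s:app}

Johnstone \cite{J} introduced the spiked model, and its phase transition was found in \cite{BBP,BS}. Gaussian fluctuations of separated spikes were obtained for Gaussian data in \cite{BBP,Paul}, and for a signal independent of i.i.d.\ noise in \cite{BY,WSY}. Linear images of vectors with independent coordinates are treated in \cite{JB,ZZPZ} for eigenvalues and in \cite{BDWW} for eigenvalues and eigenvectors jointly. Yin and Zhou \cite{YZ} treat elliptical populations through a CLT for resolvent forms. Independently missing entries are treated in \cite{CLYZ}, with signal and noise independent. We first give a result with no model for the dependence, and then determine when the classical formulas remain valid.

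\subsection{Notation and preliminaries}

Keep (A1) and (A2). Let $\xi:\Omega\to\R^M$ have coordinates of class $\U_4$, with $M$ fixed. It may depend on $\eta$ in any way, and may be correlated with it. Put
\[
\tilde K=K+\Big(\frac1n\xi(x_i)^T\xi(x_j)\Big)_{i,j\le n}.
\]
In the Gram case we identify $x$ with $(\xi,\eta)$, and $\tilde K$ has the same nonzero eigenvalues as $S_n$. Write $Q_z$, $Z_z$ and $m(z)$ for the $M\times M$ matrices with entries $Q_z(f,h)$, $Z_z(f,h)$ and $\ip f{\Pi_zh}$, where $f,h$ run over the coordinates of $\xi$. Primes on these objects denote derivatives in $z$.

A real number $\lambda=\lambda(n)$ is a \emph{separated root of multiplicity $k$} if, for some fixed $\delta>0$, we have $\dist(\lambda,\cS)\ge\delta$, the kernel of $I-m(\lambda)$ has dimension $k\ge1$, and the other eigenvalues of $I-m(\lambda)$ have modulus at least $\delta$.

Such a $\lambda$ is bounded, since $\|m(\lambda)\|\ge1$. For $c$ in the kernel and $f=c^T\xi$, we have $|c|=|m(\lambda)c|\le C\|f\|_2$ and
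\[
-c^Tm'(\lambda)c=\int\frac{\ip f{\mu(dt)f}}{(\lambda-t)^2}\ge C^{-1}\|f\|_2^2.
\]
So the kernel has a uniformly well-conditioned basis $c_1,\dots,c_k$ with $-c_i^Tm'(\lambda)c_j=\delta_{ij}$. Put $f_j=c_j^T\xi$.

\subsection{Application 1: Joint law of spiked eigenvalues and eigenvectors under arbitrary dependence}

\begin{theorem}\label{t:spike}
Let $\lambda$ be a separated root of multiplicity $k$.
\begin{itemize}
\item[(i)] For some fixed $\varepsilon>0$, with probability tending to one $\tilde K$ has exactly $k$ eigenvalues $l_1\ge\dots\ge l_k$ within distance $\varepsilon$ of $\lambda$. Up to $o_P(1)$, the numbers $\sqrt n(l_j-\lambda)$ are the ordered eigenvalues of $\big(Z_\lambda(f_i,f_j)\big)_{i,j\le k}$.
\item[(ii)] Let $k=1$ and drop the index. Put $\dot l=Z_\lambda(f,f)$, and let $\dot c$ be the unique solution of
\begin{equation}\label{cdot}
(I-m)\dot c=(Z_\lambda+\dot l\,m')c,\qquad 2c^Tm'\dot c=-c^T(Z'_\lambda+\dot l\,m'')c,
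\end{equation}
with $m,m',m''$ evaluated at $\lambda$. The unit eigenvector $v$ of $\tilde K$ for $l$ can be signed so that, for every real $h$ of class $\U_4$,
\begin{equation}\label{evec}
\sqrt n\,\big\{\vec h^{\,T}v-\ip h{\Pi_\lambda f}\big\}=Z_\lambda(h,f)+\dot l\,\ip h{\Pi'_\lambda f}+\ip h{\Pi_\lambda(\dot c^T\xi)}+o_P(1).
\end{equation}
\item[(iii)] For finitely many separated roots and functions $h$, the matrices in (i) and the variables \eqref{evec} are jointly asymptotically Gaussian. Their means and covariances follow from \eqref{B} and \eqref{Gamma} by linearity and differentiation.
\end{itemize}
\end{theorem}

In particular, for a simple root, $\sqrt n(l-\lambda)$ is asymptotically Gaussian with mean $B_\lambda(f,f)$ and variance
\[
\Var H_\lambda(f,f)+2\Theta_{\lambda\lambda}(f,f;f,f).
\]
In the Gram case, the unit eigenvector $u$ of $S_n$ satisfies $b^Tu=l^{-1/2}\,\vec h^{\,T}v$ with $h(x)=b^Tx$. If $\lambda$ stays away from zero, the theorem therefore gives the joint law of the eigenvalue and the projections of $u$ on any finite set of deterministic unit vectors $b$.

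The freedom in $A$ and $d$ covers kernel matrices too. For a fixed kernel, eigenvalue fluctuations are treated in \cite{KG}. In high dimension, the bulk and the limits of the extreme eigenvalues are studied in \cite{CS,FM,KNH}. Here is one consequence for fluctuations.

Let $\Omega$ be the unit sphere of $\R^q$ with its uniform law, where $q\to\infty$. Let $\eta^{[j]}$ be an orthonormal basis of the $p_j$ spherical harmonics of degree $j$, and put $P_j(x,x')=\eta^{[j]}(x)^T\eta^{[j]}(x')/\sqrt{p_j}$. Let $j$ run over a fixed finite set of positive integers, fix real numbers $b_j$, and suppose that $\tau_j=b_j\sqrt{n/p_j}$ has a finite limit $\tau_j^*$.

\begin{corollary}\label{c:kernel}
Let $\alpha>\max_j(0,\tau_j^*)$ and $t=\sum_jb_j^2/(\alpha-\tau_j^*)^2<1$. The $n\times n$ matrix with entries
\[
\frac\alpha n+\frac{1_{i\ne i'}}{\sqrt n}\sum_jb_jP_j(x_i,x_{i'})
\]
has, with probability tending to one, a single eigenvalue $l$ near $\lambda=\alpha+\sum_jb_j^2/(\alpha-\tau_j)$, and
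\[
\sqrt n(l-\lambda)\Longrightarrow\mathcal N\Big(\alpha(1-t)\,\E\Big(\sum_j\frac{b_jh_j(N_0)}{\alpha-\tau_j^*}\Big)^3,\ 2\alpha^2t(1-t)\Big).
\]
Here $N_0$ is standard normal and the $h_j$ are the orthonormal Hermite polynomials.
\end{corollary}

\subsection{Application 2: Uncorrelated signal and noise in Johnstone's model}

Consider the Gram case with $y=p/n\to y_*\in(0,\infty)$. Let $\vartheta=|\eta|^2/n-y$. In addition to the moment conditions, assume that
\begin{equation}\label{john}
\big\|\E xx^T-\diag(\alpha_1,\dots,\alpha_M,I_p)\big\|=o(n^{-1/2}),\qquad\sup|\vartheta|\to0,\qquad\|\vartheta\|_4=o(n^{-1/4}),
\end{equation}
with fixed $\alpha_j>0$. The error in the first condition leaves room for the conditioning in Remark \ref{r:trunc}. Below, $i$ and $j$ index simple spikes with $|\alpha_i-1|>\sqrt{y_*}$. Put $s_i=\xi(i)/\sqrt{\alpha_i}$ and
\[
\phi(a)=a+\frac{ya}{a-1},\qquad\varrho(a)=\frac{a\phi'(a)}{\phi(a)},\qquad t_{ab}=\frac y{(a-1)(b-1)}.
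\]
Dependence enters through the operators
\[
(\cP f)(x)=\frac1p\E\big[(\eta(x)^T\eta)^2f\big],\qquad R_{ab}=(I-t_{ab}\cP)^{-1},
\]
and through the functions
\begin{equation}\label{mui}
\mu_i(a)=\frac{\|\E\,s_i\,\eta^{\otimes3}\|_F^2}{a(a-1)^3\,n^{3/2}}+\frac{\sqrt n\,\E[\vartheta\,R_{aa}(s_i^2-1)]}{a(a-1)} .
\end{equation}
Here $\|\cdot\|_F$ is the Euclidean norm of the entries of a matrix or tensor.

\subsubsection{The joint law}

\begin{theorem}\label{t:john}
For $a$ in a small fixed disc around $\alpha_i$, put $W_i(a)=\sqrt n\,\{Q_{\phi(a)}(s_i,s_i)-1/a\}$. The holomorphic processes $W_i-\mu_i$ are jointly asymptotically Gaussian, with mean zero and covariance
\begin{equation}\label{covW}
\frac1{ab}\Big\{\Cov\big(R_{aa}s_i^2,R_{bb}s_j^2\big)+2\,\E\big[s_is_j\,(R_{ab}-I)(s_is_j)\big]\Big\}.
\end{equation}
With probability tending to one, $S_n$ has a single eigenvalue $l_i$ near $\phi(\alpha_i)$. This eigenvalue and the $i$-th coordinate of its unit eigenvector $u_i$ satisfy
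\begin{align*}
\sqrt n\,\{l_i-\phi(\alpha_i)\}&=\alpha_i^2\phi'(\alpha_i)W_i(\alpha_i)+o_P(1),\\
\sqrt n\,\{u_i(i)^2-\varrho(\alpha_i)\}&=\alpha_i\,\frac d{da}\big\{a\varrho(a)W_i(a)\big\}\Big|_{a=\alpha_i}+o_P(1).
\end{align*}
\end{theorem}

\begin{remark}
Suppose, as in \cite{BY,WSY}, that $\xi$ is centred and independent of $\eta$, and that $\eta$ has i.i.d.\ standardised coordinates with a finite fourth moment. Splitting each coordinate into a bounded part and a part small in $L^4$ gives (A1). The Baum--Katz estimate $n\PP(|\vartheta|>\varepsilon)\to0$ \cite{BK} lets us condition on $|\vartheta|\le\varepsilon_n$ for some $\varepsilon_n\to0$. This changes $\E xx^T$ by $o(n^{-1/2})$ and gives $\E\vartheta^4\le\varepsilon_n^2\E\vartheta^2=o(1/n)$. So \eqref{john} holds. Independence gives $\mu_i=0$, and \eqref{covW} becomes
\[
\frac1{ab}\Big\{\Cov(s_i^2,s_j^2)+\frac{2\delta_{ij}t_{ab}}{1-t_{ab}}\Big\}+o(1).
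\]
Up to normalisation, this is the covariance function used in \cite{WSY}.
\end{remark}

\subsubsection{Conditions for the classical law}

Fix one spike, drop its index, and put $t=y_*/(\alpha-1)^2$. Suppose that $\E s^4-3\to\nu_4$. The law found in \cite{BY} under independence is
\begin{equation}\label{classical}
\sqrt n\,\{l-\phi(\alpha)\}\Longrightarrow\mathcal N(0,\sigma_0^2),\qquad\sigma_0^2=2\alpha^2(1-t)+\alpha^2(1-t)^2\nu_4 .
\end{equation}

\begin{corollary}\label{c:iff}
With $R=R_{\alpha\alpha}$, the asymptotic variance of $\sqrt n\,l$ is
\begin{equation}\label{excess}
\sigma_0^2+\alpha^2(1-t)^2\ip{s^2-1}{(R-I)(R+3I)(s^2-1)}\ \ge\ \sigma_0^2 .
\end{equation}
The classical law \eqref{classical} holds if and only if
\[
\big\|\E(s^2-1)\eta\eta^T\big\|_F^2=o(n)\qquad\text{and}\qquad\mu(\alpha)\to0 .
\]
If $|\eta|^2=p$, the second condition is equivalent to $\|\E s\,\eta^{\otimes3}\|_F^2=o(n^{3/2})$.
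\end{corollary}

In the following examples $M=1$, $s$ is standard normal, $|\eta|^2=p$, and $x$ is centred with covariance exactly $\diag(\alpha,I_p)$. They show that each condition can fail while the other holds.

\begin{example}[larger variance]
Let $p$ be even and let $\mathcal A$ be the event that $|s|$ exceeds its median. Given $s$, let $\eta$ be uniform on the sphere of radius $\sqrt p$ in the first $p/2$ coordinates if $\mathcal A$ occurs, and in the last $p/2$ coordinates otherwise. Then $\mu=0$ by symmetry, and $\cP$ is conditional expectation given $1_{\mathcal A}$. The limiting variance is
\[
2\alpha^2(1-t)+\alpha^2t(4-3t)\Var\big(\E[s^2\mid1_{\mathcal A}]\big).
\]
Unlike $\sigma_0^2$, it does not vanish as the spike approaches the threshold $t=1$.
\end{example}

\begin{example}[bias]
Let $\theta$ be uniform on the unit sphere of $\R^q$ and independent of $s$. Put $\eta=\operatorname{sign}(s)\,\eta^{[2]}(\theta)$, so that $p=q(q+1)/2-1$. Hypercontractivity gives (A1). The signal is independent of $\eta\eta^T$, so the variance is $\sigma_0^2$. On the other hand,
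\[
P_2(\theta,\theta')=\frac{\sqrt p}{q-1}\big\{q(\theta^T\theta')^2-1\big\}
\]
converges with all moments to $(N_0^2-1)/\sqrt2$, whose third moment is $2\sqrt2$. Since $\|\E s\,\eta^{\otimes3}\|_F^2=(\E|s|)^2p^{3/2}\,\E P_2^3$, we get, for $\alpha>1+\sqrt{y_*}$,
\[
\sqrt n\,\{l-\phi(\alpha)\}\Longrightarrow\mathcal N\Big(\frac{4\sqrt2}\pi\,\alpha(1-t)\,t^{3/2},\ 2\alpha^2(1-t)\Big).
\]
\end{example}

\section{Proofs of Theorems \ref{t:spike} and \ref{t:john} and their corollaries}\label{s:proofs}

\subsection{Proof of Theorem \ref{t:spike}}

We may pass to a subsequence on which the roots and all deterministic parameters converge. By Theorem \ref{t:main}, on a fixed disc around $\lambda$ the matrix $K$ has no eigenvalue with probability tending to one, and $Q_z=m(z)+n^{-1/2}Z_z$ with $Z$ tight as a holomorphic function. Also $\det(z-\tilde K)=\det(z-K)\det(I-Q_z)$.

Complete $c_1,\dots,c_k$ by an orthonormal basis of their orthogonal complement, and write the bilinear form $I-Q_z$ in this basis. For $|z-\lambda|\le\varepsilon$, with $\varepsilon$ small, the complementary block has a bounded inverse with probability tending to one. The Schur complement is
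\[
(z-\lambda)I_k-n^{-1/2}\big(Z_\lambda(f_i,f_j)\big)_{i,j}+O(|z-\lambda|^2)+O_P\big(n^{-1/2}|z-\lambda|+n^{-1}\big).
\]
By Rouch\'e's theorem, its determinant has exactly $k$ zeros in the disc, and the display shows that they are within $O_P(n^{-1/2})$ of $\lambda$. Rescaling $z-\lambda$ by $\sqrt n$ and applying Hurwitz's theorem gives (i).

For (ii), let $\Xi$ be the $n\times M$ matrix with rows $n^{-1/2}\xi(x_i)^T$, and put $\hat c=\Xi^Tv$. The eigenvalue equation gives $v=(l-K)^{-1}\Xi\hat c$. Therefore
\begin{equation}\label{chat}
(I-Q_l)\hat c=0,\qquad-\hat c^TQ'_l\hat c=1,\qquad\vec h^{\,T}v=Q_l(h,\hat c^T\xi).
\end{equation}
The first two relations and the spectral gap of $I-m(\lambda)$ show that $\hat c-c=o_P(1)$ for one choice of sign. Consider the map
\[
(z,b)\longmapsto\big((I-m(z))b,\ b^Tm'(z)b+1\big).
\]
It vanishes at $(\lambda,c)$. Its derivative there has a uniformly bounded inverse, by the gap and because $c^Tm'c=-1$. By \eqref{chat}, its value at $(l,\hat c)$ is $n^{-1/2}(Z_l\hat c,\,-\hat c^TZ'_l\hat c)$. Linearising gives $\sqrt n(l-\lambda,\hat c-c)=(\dot l,\dot c)+o_P(1)$, with $\dot c$ as in \eqref{cdot}. Expanding the last relation in \eqref{chat} gives \eqref{evec}.

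All the leading terms are linear combinations of values and first derivatives of the process in Theorem \ref{t:main}(b), applied to the coordinates of $\xi$ and the functions $h$. This proves (iii).\qed

\subsection{Proof of Corollary \ref{c:kernel}}

Let $\eta$ be the concatenation of the $\eta^{[j]}$, and take $A=\bigoplus_j\tau_jI_{p_j}$, $d=0$ and $\xi=\sqrt\alpha$. For polynomials of bounded degree on the sphere, the $L^6$ and $L^2$ norms are equivalent uniformly in $q$. This gives (A1). Since $|A\eta|^2=n\sum b_j^2$, (A2) holds.

We have $\kappa_x=\sum b_jP_j(x,\cdot)$. So a constant $a$ solves \eqref{dyson} when $z=a+\sum b_j^2/(a-\tau_j)$. This map has derivative $1-t+o(1)>0$ at $\alpha$. Its local inverse is real on the real axis and satisfies $\im a\ge\im z$ above it. By uniqueness it equals $a_z$, and by Stieltjes inversion $\cS$ avoids a fixed neighbourhood of $\lambda$.

As $T1=0$, we get $m(z)=\alpha/a_z$. Hence $\lambda$ is a simple separated root, and $f$ is the constant $\alpha\sqrt{1-t}+o(1)$. Moreover $\cL_{\lambda\lambda}1$ is the constant $t+o(1)$, and $r_\lambda=\sum_j\alpha b_jP_j/(\alpha-\tau_j)$. Finally, $P_j$ is the $j$-th orthonormal polynomial of the variable $\sqrt q\,x^Tx'$, whose moments converge to those of $N_0$. Substitution in \eqref{B} and \eqref{Gamma} gives the result.\qed

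\subsection{Proof of Theorem \ref{t:john}}

We first solve \eqref{dyson} near $\phi(\alpha_i)$. Let $a$ lie in a small fixed disc around $\alpha_i$ that avoids $0$, on which $\phi$ is injective and $|t_{aa}|$ is bounded away from $1$. Put $z=\phi(a)$ and $\Pi_0=(a-T)^{-1}$.

By \eqref{john}, $T$ is within $o(n^{-1/2})$ of the orthogonal projection on the span of the coordinates of $\eta$. On this span the $L^2$ and $L^4$ norms are equivalent. Hence, in $L^4$ and uniformly in $x$,
\[
\Pi_0\kappa_x=\frac{\kappa_x}{a-1}+o(n^{-1/2}),\qquad\Pi_0\xi=\frac\xi a+o(n^{-1/2}).
\]
Also $\|\kappa_x\|_2^2=y+\vartheta(x)+o(n^{-1/2})$, so that $\cP1=1+\vartheta/y+o(n^{-1/2})$. The kernel of $\cP$ is nonnegative and symmetric, so $\cP$ has norm at most $1+o(1)$ on every $L^r$.

Let $F_z$ denote the right side of \eqref{dyson} as a function of $a_z$. For $\Delta$ small in the supremum norm, the resolvent identity gives
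\begin{equation}\label{pert}
F_z(a+\Delta)-a=-\frac a{a-1}\vartheta+t_{aa}\cP\Delta+O(\|\Delta\|_4^2)+o(n^{-1/2}),
\end{equation}
uniformly on $\Omega$. Likewise the derivative of this map in $\Delta$ has norm at most $|t_{aa}|+O(\|\Delta\|_\infty)+o(1)$. The map is therefore a contraction of a small fixed ball. Its fixed point $\Delta$ is $o(1)$, holomorphic in $a$, and real for real $a$.

On a compact subdisc of the upper half-plane, $\im a-\im z=y\im a/|a-1|^2$ is bounded below. So for large $n$ we have $a+\Delta=a_z$ there by uniqueness, and hence on the upper half-disc by analytic continuation. By Stieltjes inversion, $\cS$ avoids a fixed neighbourhood of $\phi(\alpha_i)$. From \eqref{pert} we get $\|\Delta\|_4=o(n^{-1/4})$, and then
\[
\Delta=-\frac a{a-1}R_{aa}\vartheta+o(n^{-1/2}).
\]
Another use of the resolvent identity gives
\begin{equation}\label{mexp}
m(z)=\frac1a\diag(\alpha_1,\dots,\alpha_M)+\frac{\E[\xi\xi^TR_{aa}\vartheta]}{a(a-1)}+o(n^{-1/2}).
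\end{equation}
We have $\E\vartheta=o(n^{-1/2})$ and $R_{aa}1=(1-t_{aa})^{-1}+o_{L^2}(n^{-1/4})$, so $\E[\vartheta R_{aa}1]=o(n^{-1/2})$. As $R_{aa}$ is symmetric, $\sqrt n\{\ip{s_i}{\Pi_zs_i}-1/a\}$ equals the second term of \eqref{mui}, up to $o(1)$.

Next, $g_z=1/a+o(1)$ uniformly. In $L^4$ we have $s_i^z=s_i+o(1)$ and $\kappa_x^z=\frac a{a-1}\kappa_x+o(1)$. Hence $\cL_{\phi(a)\phi(b)}=t_{ab}\cP+o(1)$ on $L^2$. With these substitutions, \eqref{Gamma} becomes \eqref{covW}. Formula \eqref{B} becomes the first term of \eqref{mui}, because
\[
\E\big[s_i(x)s_i(x')(\eta(x)^T\eta(x'))^3\big]=\|\E s_i\eta^{\otimes3}\|_F^2 .
\]
The first assertion now follows from Theorem \ref{t:main}.

By \eqref{mexp}, $Q_{\phi(a)}=a^{-1}\diag(\alpha_1,\dots,\alpha_M)+o_P(n^{-1/4})$ uniformly in $a$, and this estimate may be differentiated. Rouch\'e's theorem gives a single eigenvalue $l_i=\phi(a_*)$, with $a_*-\alpha_i=o_P(n^{-1/4})$. The coordinates of $\hat c$ in \eqref{chat} other than the $i$-th are $o_P(n^{-1/4})$, and $u_i(i)^2=\hat c(i)^2/l_i$. Off-diagonal entries therefore contribute only $o_P(n^{-1/2})$, and \eqref{chat} yields
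\begin{align*}
1&=\alpha_i\Big(\frac1{a_*}+\frac{W_i(a_*)}{\sqrt n}\Big)+o_P(n^{-1/2}),\\
\frac1{u_i(i)^2}&=\frac{\alpha_i\phi(a_*)}{\phi'(a_*)}\Big(\frac1{a_*^2}-\frac{W_i'(a_*)}{\sqrt n}\Big)+o_P(n^{-1/2}).
\end{align*}
The process $W_i$ and its derivatives are $o_P(n^{1/4})$, so second-order Taylor terms are negligible. The first line gives $\sqrt n(a_*-\alpha_i)=\alpha_i^2W_i(\alpha_i)+o_P(1)$. The second gives
\[
u_i(i)^2=\frac{a_*\varrho(a_*)}{\alpha_i}\Big(1+\frac{\alpha_i^2W_i'(\alpha_i)}{\sqrt n}\Big)+o_P(n^{-1/2}).
\]
Expanding $\phi(a_*)$ and $a_*\varrho(a_*)$ at $\alpha_i$ completes the proof.\qed

\subsection{Proof of Corollary \ref{c:iff}}

Put $f=s^2-1$. Then $R1=(1-t)^{-1}+o(1)$, $\E Rf=o(1)$ and $\|f\|_2^2\to\nu_4+2$. At $a=b=\alpha$, the braces in \eqref{covW} equal
\[
\|Rf\|_2^2+\frac{2t}{1-t}+2\ip f{(R-I)f}+o(1)=\nu_4+\frac2{1-t}+\ip f{(R-I)(R+3I)f}+o(1).
\]
Since $\phi'(\alpha)\to1-t$, this gives the expression in \eqref{excess}.

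For real $h$ we have $\ip h{\cP h}=\|\E h\eta\eta^T\|_F^2/p$. So $\cP$ is positive semidefinite, with spectrum in $[0,1+o(1)]$. By the spectral theorem, the extra term in \eqref{excess} lies between two positive constant multiples of $\|\E f\eta\eta^T\|_F^2/p$. By Theorem \ref{t:john}, \eqref{classical} holds exactly when this term and the shift $\mu(\alpha)$ both tend to zero. The last assertion follows from \eqref{mui} with $\vartheta=0$.\qed

\section{Appendix}

Write $F_z(a)(x)=z-d(x)-\ip{\kappa_x}{(a-T)^{-1}\kappa_x}$. The constants below do not depend on $n$.

\begin{lemma}\label{l:dyson}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] For $v=\im z>0$, the equation $a=F_z(a)$ has a unique bounded solution $a_z$ with $\im a_z\ge v$. If $\hat a$ is bounded, $\im\hat a\ge v$ and $\varepsilon=\|\hat a-F_z(\hat a)\|_\infty\le v$, then $\|\hat a-a_z\|_\infty\le C(1+v^{-4})\varepsilon$.
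\item[(ii)] We have $\Pi_z=\int(z-t)^{-1}\mu(dt)$ for a positive operator-valued measure of total mass $I$ with support $\cS\subset[-C,C]$. The functions $a_z$ and $g_z$ extend holomorphically to $\C\setminus\cS$, and
\[
\|g_z\|_\infty\le\|\Pi_z\|\le\dist(z,\cS)^{-1},\qquad\|a'_z\|_\infty\le1+C\dist(z,\cS)^{-2}.
\]
\item[(iii)] If $z,w$ are at distance at least $\delta$ from $\cS$, then $\|f^z\|_4\le C_\delta\|f\|_4$ and $\|\cL_{zw}^jf\|_\infty\le C_\delta\theta_\delta^j\|f\|_2$ for $j\ge1$, where $\theta_\delta<1$. In particular $(I-\cL_{zw})^{-1}$ is holomorphic in $(z,w)$ and uniformly bounded on $L^2$.
\end{itemize}
\end{lemma}

\begin{proof}
If $\im a\ge v$, then $\Pi=(a-T)^{-1}$ has norm at most $1/v$, and
\begin{equation}\label{ward}
\im F_z(a)(x)=v+\E\big[|\Pi\kappa_x|^2\im a\big].
\end{equation}
So $F_z$ preserves the condition $\im a\ge v$, and $\|F_z(a)-z\|_\infty\le L+C/v$. The iterates starting from $a=z$ are thus holomorphic and locally bounded on the upper half-plane. For $|z|\ge C_0$ with $C_0$ large, $F_z$ is a contraction of the ball $\|a-z\|_\infty\le L+1$. By Vitali's theorem, the iterates converge on the whole upper half-plane to a solution $a=a_z$.

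Given $\hat a$, put $\hat\Pi=(\hat a-T)^{-1}$ and $\rho=(\im a\,\im\hat a)^{1/2}$. The resolvent identity gives
\[
|a-\hat a|(x)\le\E\big[|\Pi\kappa_x|\,|\hat\Pi\kappa_x|\,|a-\hat a|\big]+\varepsilon.
\]
By \eqref{ward}, $\E[|\Pi\kappa_x|^2\im a]=\im a(x)-v$ and $\E[|\hat\Pi\kappa_x|^2\im\hat a]\le\im\hat a(x)$. The Cauchy--Schwarz inequality then gives
\[
\Big\|\frac{a-\hat a}\rho\Big\|_\infty\le\Big(1-\frac v{\|\im a\|_\infty}\Big)^{1/2}\Big\|\frac{a-\hat a}\rho\Big\|_\infty+\frac\varepsilon v .
\]
Both imaginary parts are at most $2v+C/v$. The stability bound follows, and $\varepsilon=0$ gives uniqueness.

For (ii), the operator $\Pi_z$ has nonpositive imaginary part on the upper half-plane. It is holomorphic for $|z|>C_0$, self-adjoint at real points of that region, and $z\Pi_z\to I$ at infinity. The Herglotz representation gives $\mu$ and the bound on $\|\Pi_z\|$. Equation \eqref{dyson} extends $a_z$ to $\C\setminus\cS$ and gives the bound on $a_z'$. The identity $\Pi_z=(a_z-T)^{-1}$ persists by analytic continuation.

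Suppose that $|a_z|\le c$ on a set of positive measure. Since $\Omega$ is atomless and $T$ has finite rank, there is a unit vector $f\in L^2$ supported on this set with $Tf=0$. Then $1=\|\Pi_z(a_zf)\|_2\le c\|\Pi_z\|$. This proves the bound on the essential supremum of $|g_z|$.

The first bound in (iii) follows from $\|Tf\|_4\le C\|f\|_2$. It implies $\|\Pi_z\kappa_x\|_4\le C_\delta$, so $\cL_{zw}$ is bounded from $L^2$ to $L^\infty$. For nonreal $z$, the function
\[
U(x)=\frac{\im a_z(x)}{\im z}=1+\int\frac{\ip{\kappa_x}{\mu(dt)\kappa_x}}{|z-t|^2}
\]
lies between $1$ and $C_\delta$. By \eqref{ward}, $\cL_{z\bar z}U=U-1\le\theta_\delta U$ with $\theta_\delta=1-1/C_\delta$. The kernel of $\cL_{z\bar z}$ is nonnegative, so $\cL_{z\bar z}^j1\le C_\delta\theta_\delta^j$. By the Cauchy--Schwarz inequality,
\[
|\cL_{zw}^jf|\le\|f\|_\infty\big(\cL_{z\bar z}^j1\cdot\cL_{w\bar w}^j1\big)^{1/2}\le C_\delta\theta_\delta^j\|f\|_\infty .
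\]
This proves (iii) for nonreal $z,w$. Real points follow by continuity.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AEK} O. Ajanki, L. Erd\H os and T. Kr\"uger. Quadratic vector equations on complex upper half-plane. \emph{Mem. Amer. Math. Soc.} 261 (2019).
\bibitem{BMP} Z. D. Bai, B. Q. Miao and G. M. Pan. On asymptotics of eigenvectors of large sample covariance matrix. \emph{Ann. Probab.} 35 (2007).
\bibitem{BY} Z. D. Bai and J. Yao. Central limit theorems for eigenvalues in a spiked population model. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 44 (2008).
\bibitem{BZ} Z. D. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. \emph{Statist. Sinica} 18 (2008).
\bibitem{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33 (2005).
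\bibitem{BS} J. Baik and J. W. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. \emph{J. Multivariate Anal.} 97 (2006).
\bibitem{BDWW} Z. Bao, X. Ding, J. Wang and K. Wang. Statistical inference for principal components of spiked covariance matrices. \emph{Ann. Statist.} 50 (2022).
\bibitem{BK} L. E. Baum and M. Katz. Convergence rates in the law of large numbers. \emph{Trans. Amer. Math. Soc.} 120 (1965).
\bibitem{CLYZ} H. Cheng, H. Li, Y. Yin and Z. Zhang. Limiting eigen-structure of spiked sample covariance matrices under missing observations. arXiv:2608.09135.
\bibitem{CS} X. Cheng and A. Singer. The spectrum of random inner-product kernel matrices. \emph{Random Matrices Theory Appl.} 2 (2013).
\bibitem{DPR} J. Dauxois, A. Pousse and Y. Romain. Asymptotic theory for the principal component analysis of a vector random function. \emph{J. Multivariate Anal.} 12 (1982).
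\bibitem{Davis} A. W. Davis. Asymptotic theory for principal component analysis: non-normal case. \emph{Austral. J. Statist.} 19 (1977).
\bibitem{FMPW} Z. Fan, R. Ma, E. Paquette and Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.
\bibitem{FM} Z. Fan and A. Montanari. The spectral norm of random inner-product kernel matrices. \emph{Probab. Theory Related Fields} 173 (2019).
\bibitem{HT} U. Haagerup and S. Thorbj\o rnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. \emph{Ann. of Math.} 162 (2005).
\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{HRS} J. W. Helton, R. Rashidi Far and R. Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. \emph{Int. Math. Res. Not.} (2007).
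\bibitem{JB} D. Jiang and Z. D. Bai. Generalized four moment theorem and an application to CLT for spiked eigenvalues of high-dimensional covariance matrices. \emph{Bernoulli} 27 (2021).
\bibitem{J} I. M. Johnstone. On the distribution of the largest eigenvalue in principal components analysis. \emph{Ann. Statist.} 29 (2001).
\bibitem{KY} A. Knowles and J. Yin. The outliers of a deformed Wigner matrix. \emph{Ann. Probab.} 42 (2014).
\bibitem{KNH} D. Kogan, S. Nandy and J. Huang. Extremal eigenvalues of random kernel matrices with polynomial scaling. arXiv:2410.17515.
\bibitem{KG} V. Koltchinskii and E. Gin\'e. Random matrix approximation of spectra of integral operators. \emph{Bernoulli} 6 (2000).
\bibitem{MM} R. Ma and T. Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.
\bibitem{Paul} D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17 (2007).
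\bibitem{RS} D. Renfrew and A. Soshnikov. On finite rank deformations of Wigner matrices II: delocalized perturbations. \emph{Random Matrices Theory Appl.} 2 (2013).
\bibitem{Schultz} H. Schultz. Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. \emph{Probab. Theory Related Fields} 131 (2005).
\bibitem{WSY} Q. Wang, Z. Su and J. Yao. Joint CLT for several random sesquilinear forms with applications to large-dimensional spiked population models. \emph{Electron. J. Probab.} 19 (2014), no. 103.
\bibitem{WWF} Z. Wang, D. Wu and Z. Fan. Nonlinear spiked covariance matrices and signal propagation in deep neural networks. \emph{Conference on Learning Theory} (2024).
\bibitem{YZ} Y. Yin and W. Zhou. Limiting behavior of bilinear forms for the resolvent of sample covariance matrices under elliptical distribution with applications. arXiv:2312.16373.
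\bibitem{ZZPZ} Z. Zhang, S. Zheng, G. Pan and P.-S. Zhong. Asymptotic independence of spiked eigenvalues and linear spectral statistics for large sample covariance matrices. \emph{Ann. Statist.} 50 (2022).
\end{thebibliography}

\end{document}
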